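\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Graphical pricing on dumbbells, claws and bulls]{Competitive equilibrium with graphical pricing always exists on dumbbells, but can fail on claws and bulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a multi-unit auction in which all items must be sold, each agent buys at most one item of each type, and valuations and anonymous prices are graphical on the same graph. Brandenburg, Haase and Tran proved that a competitive equilibrium always exists if the graph is complete. Their auctioneer can even fix, before seeing any bid, how many agents will buy each pair of adjacent types. We determine all graphs on which such a commitment is possible for every supply. For any fixed number of at least eight agents, they are the graphs whose components are dumbbells, that is, two cliques joined by a path. The number eight is best possible. We also show that every graph with an induced claw or bull carries a four-agent auction with no equilibrium at all. This settles the existence question without commitment for block graphs, which include trees and complete graphs. It also shows that valuations on a star with $n$ vertices need a price graph with exactly $\lfloor n^2/4\rfloor$ edges, if that graph is to contain the star and work for all auctions.
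\end{abstract}

\maketitle

\section{Introduction}

In a multi-unit combinatorial auction, a seller offers several copies of several types of indivisible goods, and the value of one good may depend on which others come with it. Our running example is the Tableware Auction. Two plates, a fork, a knife and a spoon are to be sold to four agents. What an agent will pay for a utensil depends on whether she also gets a plate, but the utensils do not interact with each other.

Such interactions are recorded in a \emph{value graph} $G$ on the set $[n]$ of types. A \emph{bundle} is a vector $x\in\{0,1\}^n$. A valuation or a price is \emph{graphical} if, up to an additive constant, it has the form
\[
x\longmapsto \sum_{i\in[n]} w_ix_i+\sum_{ij\in E(G)} w_{ij}x_ix_j .
\]
A \emph{competitive equilibrium} (CE) consists of one graphical price, offered to all agents, and an allocation of the entire supply in which every agent receives a bundle of maximal utility.

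With linear prices, existence of equilibria is governed by the Unimodularity Theorem \cite{DKM,BK}. Candogan, Ozdaglar and Parrilo showed that linear prices suffice for graphical valuations when $G$ is a tree, there is one item of each type, and the agents agree on the sign of each edge weight \cite{COP15}. They also studied graphical prices, anonymous and agent-specific, under the further requirement that the seller maximizes revenue \cite{COP18}. Brandenburg, Haase and Tran \cite[Section 3.1]{BHT} dropped that requirement and proved that for $G=K_n$ a CE exists at every supply. Their theorem says more, and we give its conclusion a name.

\begin{definition}
The \emph{lift} of an allocation records how many agents buy each type and, for each edge $ij$, how many agents buy both $i$ and $j$. A lift is \emph{universal} for $m$ agents if any $m$ graphical valuations admit a CE whose allocation has this lift.
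\end{definition}

The theorem of \cite{BHT} states that on $K_n$ every supply has a universal lift. The appeal of graphical valuations, however, is that $G$ may be sparse. Deleting an edge restricts the agents, but it also takes a price away from the auctioneer. For which graphs does the theorem survive?

\begin{definition}\label{def:dumbbell}
A \emph{dumbbell} is a graph obtained from the path $1,2,\dots,n$ by choosing $1\le s\le t\le n$ and turning $\{1,\dots,s\}$ and $\{t,\dots,n\}$ into cliques.
\end{definition}

Complete graphs, paths, and two cliques sharing a vertex are all dumbbells.

\begin{theorem}\label{thm:main}
Fix a number $m\ge 8$ of agents. Every supply in $\{0,\dots,m\}^n$ has a universal lift if and only if every component of $G$ is a dumbbell.
\end{theorem}

The ``if'' part holds for all $m$, and the ``only if'' part fails for $m\le7$. An auctioneer who chooses the lift after reading the bids has more freedom, and one might hope that she can always clear the market. She cannot, already in the Tableware Auction, whose value graph is the claw $K_{1,3}$. The \emph{bull} is a triangle with pendant edges at two of its vertices.

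\begin{theorem}\label{thm:none}
If $G$ has an induced claw or bull, then there are four graphical valuations with positive weights and a supply in $\{0,1,2\}^n$ for which no CE exists.
\end{theorem}

To our knowledge these are the first auctions in this model that have no CE. The closest earlier example is the one on the house graph in \cite[Section 3.1]{BHT}, which is presented there as a failure of equilibrium at the supply $(1,1,1,1,1)$. It shows that one lift of this supply is not universal. By Proposition~\ref{prop:small}, another lift of the same supply is universal.

For block graphs, our results show that a CE always exists precisely when the components are dumbbells (Corollary~\ref{cor:block}). For general graphs we classify the existence of universal lifts completely, but we do not classify the existence of a CE at a lift that depends on the bids. The remaining cases are described at the end of Section~\ref{sec:results}.

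\medskip
\textbf{Paper organization.} Section~\ref{sec:setup} fixes the model and states the tools for constructing and excluding equilibria. Section~\ref{sec:results} gives the full classification, works out the Tableware Auction and draws consequences. The proofs are in Section~\ref{sec:proofs}.

\medskip
\textbf{Notation.} Graphs are finite and simple, and $d=n+|E(G)|$. The \emph{diamond} is $K_4$ minus an edge, and a \emph{hole} is a chordless cycle of length at least four. For a bundle $x$ and a set $A$ of types, $x\oplus A$ is the bundle that differs from $x$ exactly on $A$. Subscripts index types, and the superscript $b$ indexes agents.

\section{Equilibria and the polytope of a graph}\label{sec:setup}

\subsection{The auction model}
We use the model of \cite{BHT}. For a bundle $x$ put
\[
\chi(x)=\big((x_i)_{i\in[n]},\,(x_ix_j)_{ij\in E(G)}\big)\in\{0,1\}^d .
\]
The convex hull $P(G)$ of these vectors is the boolean quadric polytope of $G$ \cite{Pad}. A graphical function has the form $\inner{w,\chi(x)}+\text{const}$, and the entries of $w\in\RR^d$ are its \emph{weights}. Constants have no effect on demand. Prices may have weights of either sign.

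There are $m$ agents with graphical valuations $v^1,\dots,v^m$, and a \emph{supply} $a^*\in\{0,\dots,m\}^n$. An \emph{allocation} of $a^*$ is a tuple of bundles with $\sum_b x^b=a^*$. Its lift is $a=\sum_b\chi(x^b)$, and the vectors that arise in this way are the \emph{lifts of $a^*$}. The allocation and a graphical price $p$ form a \emph{CE at $a$} if, for every $b$, the bundle $x^b$ maximizes $v^b-p$ on $\{0,1\}^n$. Adding one graphical function to all valuations and to the price preserves equilibria.

\subsection{Faces that produce equilibria}
With large prices the auctioneer can confine all agents to a face of $P(G)$. We single out the faces on which the rest of her task is an integral linear program.

\begin{definition}
A set $X\subseteq\{0,1\}^n$ is a \emph{menu} for the supply $a^*$ and $m$ agents if
\begin{enumerate}
\item[(M1)] $X$ is the zero set of a nonnegative graphical function;
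\item[(M2)] every graphical function agrees on $X$ with an affine function of $x$;
\item[(M3)] the polytope $T=\{(z^1,\dots,z^m)\in(\conv X)^m \mid \sum_b z^b=a^*\}$ is nonempty and has integral vertices.
\end{enumerate}
We say that $a^*$ admits \emph{posted edge prices} if there are numbers $p_{ij}$, $ij\in E(G)$, such that any $m$ graphical valuations with weights in $[-1,1]$ have a CE for the supply $a^*$ whose price has these edge weights.
\end{definition}

Condition (M1) says that $\chi(X)$ is the vertex set of a face of $P(G)$, and (M2) says that this face projects injectively to the cube. Posted edge prices are surcharges and discounts on pairs that are announced in advance, so that only item prices are left to the market.

\begin{proposition}\label{prop:menu}
A supply that has a menu admits posted edge prices. A supply that admits posted edge prices has a universal lift.
\end{proposition}

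To \emph{complement} the type $i$ is to replace $x_i$ by $1-x_i$ and $a_i^*$ by $m-a_i^*$.

\begin{lemma}\label{lem:operations}
The supply $a^*$ has a menu in each of the following cases.
\begin{enumerate}[(a)]
\item It has a menu after some types are complemented.
\item Its restriction to each component of $G$ has a menu.
\item We have $a_i^*=0$, and the restriction to $G-i$ has a menu.
\item We have $a_i^*=a_j^*$ for an edge $ij$, and the corresponding supply on the contraction $G/ij$ has a menu.
\end{enumerate}
\end{lemma}

\subsection{Obstructions to equilibria}
A \emph{fractional allocation} is a tuple of random bundles $\xi^1,\dots,\xi^m$. Its lift is $\sum_b\EE\chi(\xi^b)$ and its \emph{welfare} is $\sum_b\EE v^b(\xi^b)$. The next lemma is the easy half of the linear programming criterion of Bikhchandani and Mamer \cite{BiM}, applied to $P(G)$.

\begin{lemma}\label{lem:welfare}
The allocation of a CE has at least the welfare of every fractional allocation with the same lift.
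\end{lemma}

Obstructions may be sought among few agents and few types.

\begin{lemma}\label{lem:heredity}
\leavevmode
\begin{enumerate}[(a)]
\item If $\sum_{b=1}^m\chi(x^b)$ is universal for $m$ agents and $k\le m$, then $\sum_{b=1}^k\chi(x^b)$ is universal for $k$ agents.
\item Let $H$ be an induced subgraph of $G$, and let the supply vanish outside $H$. For valuations that are graphical on $H$, a CE on $G$ restricts to a CE on $H$. In particular, a universal lift restricts to a universal lift.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:results}

\subsection{The auctioneer commits before the bids}
Theorem~\ref{thm:main} is part of the following statement.

\begin{theorem}\label{thm:class}
For a graph $G$ and a fixed number $m\ge8$ of agents, the following are equivalent.
\begin{enumerate}[(i)]
\item Every supply has a universal lift.
\item Every supply admits posted edge prices.
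\item Every supply has a menu.
\item $G$ has no induced claw, bull, diamond or hole.
\item Every component of $G$ is a dumbbell.
\end{enumerate}
Condition (v) implies (i)--(iii) for every $m\ge1$. For $m\le7$ the diamond satisfies (i)--(iii), so the bound on $m$ is sharp.
\end{theorem}

Thus the theorem of \cite{BHT} does not survive the deletion of a single edge from $K_n$ when $n\ge4$ and $m\ge8$. Yet it holds on a path, for arbitrary supplies and with no condition on the signs of the weights. Some supplies are harmless on every graph.

\begin{proposition}\label{prop:small}
Let $G$ be any graph and $0\le r\le m$. Every supply with entries in $\{0,r,m-r,m\}$ has a menu, and hence a universal lift. This covers all supplies in $\{0,1\}^n$, and all supplies if $m\le3$.
\end{proposition}

For a supply in $\{0,1\}^n$, the auctioneer simply sells each connected component of its support as one package, in the spirit of bundling equilibria \cite{FGL}.

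\subsection{The auctioneer waits for the bids}
To exclude every CE, one set of valuations has to defeat all lifts at once. Our valuations use the sign vectors
\[
\eps_1=(1,1,-1,-1),\qquad \eps_2=(1,-1,1,-1),\qquad \eps_3=(1,-1,-1,1),
\]
whose entries $\eps_i^b$ are indexed by four agents. These vectors are pairwise orthogonal, and every vector in $\{\pm1\}^4$ with sum zero is one of $\pm\eps_1,\pm\eps_2,\pm\eps_3$.

\begin{example}[The Tableware Auction has no CE]\label{ex:claw}
Let $G$ be the claw with center $c$ and leaves $1,2,3$. The supply is two at $c$ and one at each leaf. Put $\sigma=2x_c-1$ and $\tau_i=4x_i-1$, and give agent $b\in[4]$ the graphical valuation
\[
v^b=\eps_1^b\,\sigma\tau_1+\eps_2^b\,\sigma\tau_2+\eps_3^b\,\sigma\tau_3 .
\]
Take any allocation, and write $\sigma^b,\tau_i^b$ for the values on the bundle of agent $b$. The vector $\boldsymbol\sigma=(\sigma^b)_b$ has sum zero. If agent $\beta$ owns item $i$, then
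\begin{equation}\label{eq:integral}
\sum_b\eps_i^b\sigma^b\tau_i^b=4\eps_i^\beta\sigma^\beta-\inner{\eps_i,\boldsymbol\sigma}
=\begin{cases}0&\text{if }\boldsymbol\sigma=\pm\eps_i,\\ \pm4&\text{otherwise.}\end{cases}
\end{equation}
The first case occurs for one $i$, so the welfare is at most $8$.

Let $s_i$ be the value of $\sigma$ for the owner of item $i$. The signs $s_1,s_2,s_3$ determine the lift. Now let each agent $b$ draw $\sigma\in\{\pm1\}$ uniformly and follow the rule
\begin{equation}\label{eq:rule}
\text{take item $i$ if and only if }\ \sigma=\eps_i^b=s_i .
\end{equation}
Two agents take item $i$, each with probability $\frac12$ and only when $\sigma=s_i$. So this fractional allocation has the same lift as the given allocation. Since $\EE\sigma^b=0$, and $\eps_i^b\sigma^b=1$ whenever $b$ takes $i$, we have
\begin{equation}\label{eq:fractional}
\EE\sum_b\eps_i^b\sigma^b\tau_i^b=4 .
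\end{equation}
The fractional welfare is $12>8$. By Lemma~\ref{lem:welfare}, the given allocation is not part of a CE.
\end{example}

The example is minimal in three respects. By Proposition~\ref{prop:small}, an auction without a CE needs four agents and a type with at least two items. It also needs four types, since every connected graph on at most three vertices is a dumbbell.

A \emph{block graph} is a graph all of whose blocks are cliques. This class contains the trees of \cite{COP15} and the complete graphs of \cite{BHT}.

\begin{corollary}\label{cor:block}
Let $G$ be a block graph. A CE exists for every number of agents, every supply and all graphical valuations if and only if every component of $G$ is a dumbbell. In particular, a tree has this property if and only if it is a path.
\end{corollary}

The auctioneer can restore existence by also pricing pairs that no agent cares about. If one set of pairs is to serve for all supplies, she may need quadratically many, even for a tree.

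\begin{corollary}\label{cor:star}
Let $G$ be the star on $n$ vertices. Consider the graphs $H\supseteq G$ on the same vertices such that every auction with valuations graphical on $G$, for any supply and any number of agents, has a CE with a price graphical on $H$. The least number of edges of such a graph is $\lfloor n^2/4\rfloor$.
\end{corollary}

Beyond block graphs, Theorem~\ref{thm:none} still leaves few candidates. A connected graph with no induced claw or bull is the complement of a triangle-free graph, or arises from a path or a cycle by blowing up vertices into cliques \cite[Theorem 1.1]{GJM}. So every connected graph on which a CE always exists has one of these forms. We do not know whether the diamond or any hole carries an auction without a CE.

\section{Proofs}\label{sec:proofs}

We begin with the statements of Section~\ref{sec:setup}. We then treat dumbbells and the forbidden subgraphs, and finally assemble the main results.

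\subsection{Convex results}

\begin{proof}[Proof of Proposition~\ref{prop:menu}]
Let $X$ be a menu, and let $f$ be a function as in (M1). By (M2) there is an affine map $\ell:\RR^n\to\RR^d$ with $\ell=\chi$ on $X$. Given weight vectors $w^b\in[-1,1]^d$, maximize $\sum_b\inner{w^b,\ell(z^b)}$ over $T$. By (M3) there is an integral optimum $(x^1,\dots,x^m)$, and each $x^b$ lies in $X$.

Take a basic optimal solution of the dual program, and let $\lambda\in\RR^n$ be its multipliers for the equations $\sum_bz^b=a^*$. Then $x^b$ maximizes $\inner{w^b,\chi(x)}-\inner{\lambda,x}$ over $x\in X$. The constraints defining $T$ do not depend on the weights, so $\lambda$ is the image of $(w^1,\dots,w^m)$ under one of finitely many linear maps. Hence $\lambda$ is bounded uniformly in the weights. There is therefore an $M$, independent of the weights, such that no agent demands a bundle outside $X$ at the price $\inner{\lambda,x}+Mf(x)$. This price gives a CE, and its edge weights are those of $Mf$.

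For the second claim, let $p^0\in\RR^d$ consist of the posted edge prices and zero vertex weights. Choose $w^0\in(-1,1)^d$ such that $\inner{w^0-p^0,\cdot}$ has a unique maximizer $a$ among the finitely many lifts of $a^*$. Let $w^1,\dots,w^m$ be arbitrary. For small $\delta>0$, the weight vectors $w^0+\delta w^b$ admit a CE whose price vector $p$ agrees with $p^0$ on the edges. All allocations pay the same total for the vertices. So the equilibrium allocation maximizes
\[
\sum_b\inner{w^0-p^0+\delta w^b,\chi(x^b)}
\]
among all allocations of $a^*$. If $\delta$ is small enough, its lift is $a$. The same allocation and the price vector $(p-w^0)/\delta$ form a CE for $w^1,\dots,w^m$. Thus $a$ is universal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:operations}]
Complementing is an affine symmetry of the cube that preserves the set of graphical functions, which gives (a). For (b), take the product of the menus. For (c) and (d), identify the bundles of the smaller graph with the bundles satisfying $x_i=0$, respectively $x_i=x_j$. The restrictions of graphical functions to these bundles are exactly the graphical functions of the smaller graph. So (M2) and (M3) carry over. For (M1), extend the given function to a graphical function on $G$ and add a large multiple of $x_i$, respectively of $(x_i-x_j)^2$.
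\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:welfare}]
Sum the inequalities $\EE[v^b(\xi^b)-p(\xi^b)]\le v^b(x^b)-p(x^b)$ over $b$. The total payments cancel, because they depend only on the lift.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heredity}]
(a) Let $v^1,\dots,v^k$ be given, and choose $M>\sum_{b\le k}(\max v^b-\min v^b)$. For $b>k$ put $v^b(x)=-M\|x-x^b\|_1$, which is affine on $\{0,1\}^n$. Take a CE at the universal lift. By Lemma~\ref{lem:welfare} its welfare is at least that of $(x^1,\dots,x^m)$, so every agent $b>k$ receives $x^b$. The first $k$ agents are then in a CE at $\sum_{b\le k}\chi(x^b)$.

(b) All allocated bundles are supported in $H$, and on bundles supported in $H$ the price is graphical on $H$.
\end{proof}

\subsection{Auxiliary results}
The menu for a dumbbell is the vertex set of an order polytope \cite{Sta} whose Hasse diagram is a path. Its edges are parallel to indicator vectors of intervals, so the integrality below is an instance of the known unimodularity of consecutive demand types; see \cite{BK}. We verify it directly with a theorem of Edmonds: the incidence matrix of a union of two laminar families is totally unimodular \cite[Theorem 41.11]{Sch}. A family of sets is \emph{laminar} if any two members are nested or disjoint.

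\begin{proposition}\label{prop:dumbbell}
On a dumbbell, every supply has a menu, for every $m\ge1$.
\end{proposition}

\begin{proof}
Use the labels of Definition~\ref{def:dumbbell}. After complementing, we may assume that $a_i^*\le m/2$ for $s\le i\le t$ and $a_i^*\ge m/2$ for all other $i$. Permutations of $\{1,\dots,s-1\}$ and of $\{t+1,\dots,n\}$ are automorphisms of $G$. So we may also assume that
\[
a_1^*\ge\dots\ge a_s^*\qquad\text{and}\qquad a_t^*\le\dots\le a_n^* .
\]
Choose signs $\eta_2,\dots,\eta_n$ with $\eta_i(a_i^*-a_{i-1}^*)\ge0$, taking $\eta_i=-1$ for $i\le s$ and $\eta_i=1$ for $i>t$. Put
\[
O=\{z\in[0,1]^n\mid \eta_i(z_i-z_{i-1})\ge0\text{ for }2\le i\le n\},\qquad X=O\cap\{0,1\}^n .
\]
Every $z\in O$ is the average, over $\theta\in(0,1]$, of the indicator vectors of the sets $\{i\mid z_i\ge\theta\}$. These vectors lie in $X$, so $O=\conv X$.

The function $\sum_{i\ge2}\big((x_i-x_{i-1})^2-\eta_i(x_i-x_{i-1})\big)$ is graphical and nonnegative, and its zero set is $X$. This is (M1). For each edge $ij$, including those inside the two cliques, one of the inequalities $x_i\le x_j$ and $x_j\le x_i$ holds throughout $X$. So $x_ix_j$ agrees on $X$ with $x_i$ or with $x_j$. This is (M2).

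The polytope $T$ is nonempty because $a^*/m\in O$. Make the unimodular substitution $y_i^b=z_i^b-z_{i-1}^b$, where $z_0^b=0$ and $a_0^*=0$. Then $T$ is defined by
\[
0\le\sum_{j\le i}y_j^b\le1,\qquad \sum_b y_i^b=a_i^*-a_{i-1}^*,\qquad \eta_iy_i^b\ge0\quad(i\ge2).
\]
Regard $(y_i^b)$ as a matrix with rows indexed by agents. The first constraints concern initial segments of rows, which form a laminar family. The others concern columns and single entries, which form a second laminar family. The system is totally unimodular with integral right-hand sides, and (M3) follows.
\end{proof}

\begin{proposition}\label{prop:bull}
Let $G$ be the bull with triangle $\{c,c',3\}$ and pendant edges $1c$ and $2c'$. Let the supply be two at $c,c'$ and one at $1,2,3$. Then there are four graphical valuations with no CE.
\end{proposition}

\begin{proof}
Keep the notation of Example~\ref{ex:claw}, put $\rho=2x_{c'}-1$, and let
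\[
v^b=3\eps_2^b\,\sigma\rho+3\eps_1^b\,\sigma\tau_1+\eps_2^b\,\rho\tau_2+3\eps_3^b\,\sigma\tau_3 .
\]
Summing over $b$ term by term, write the welfare as $3W_0+3W_1+W_2+3W_3$.

Fix an allocation. The vectors $\boldsymbol\sigma$ and $\boldsymbol\rho=(\rho^b)_b$ have sum zero. Clearly $W_0\le4$, and $W_1,W_2,W_3\le4$ by \eqref{eq:integral}. Let $s_1$ and $s_3$ be the values of $\sigma$ for the owners of items $1$ and $3$. Let $s_2$ and $s'$ be the values of $\rho$ for the owners of items $2$ and $3$. We construct a fractional allocation with the same lift and larger welfare, which suffices by Lemma~\ref{lem:welfare}. In both cases below, every agent draws $\sigma$ uniformly and follows \eqref{eq:rule} for $i=1,3$. By \eqref{eq:fractional} this gives $\EE W_1=\EE W_3=4$.

\emph{Case 1: $\boldsymbol\rho=\kappa\boldsymbol\sigma$ for some $\kappa\in\{\pm1\}$.} The given allocation has $W_0=0$, and by \eqref{eq:integral} one of $W_1,W_2,W_3$ vanishes too. Its welfare is at most $24$. In the fractional allocation, let each agent put $\rho=\kappa\sigma$ and take item $2$ exactly when $\rho=\eps_2^b=s_2$. The lift is unchanged, $\EE W_0=0$ and $\EE W_2=4$. The fractional welfare is $28$.

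\emph{Case 2: $\boldsymbol\rho$ is orthogonal to $\boldsymbol\sigma$.} Each of the four values of $(\sigma,\rho)$ occurs once in the given allocation. If $\boldsymbol\sigma=\pm\eps_2$, then $W_0=\pm\sum_b\rho^b=0$. Otherwise $W_1$ or $W_3$ vanishes. So the welfare is at most $28$. In the fractional allocation, let agent $b$ put
\[
\rho=\begin{cases}s_3s'\eps_3^b&\text{if }\sigma=s_3,\\ \sigma\eps_2^b&\text{if }\sigma=-s_3.\end{cases}
\]
She takes item $2$ with probability $\frac12$ if $\rho=s_2$, and never otherwise. Each value of $(\sigma,\rho)$ occurs once in expectation. Item $2$ is sold once in expectation, always with $\rho=s_2$, and whoever takes item $3$ has $(\sigma,\rho)=(s_3,s')$. So the lift is unchanged. We have
\[
\EE W_0=\sum_b\eps_2^b\big(\tfrac12s'\eps_3^b+\tfrac12\eps_2^b\big)=2 .
\]
For each agent $\EE[\tau_2\mid\rho]=s_2\rho$, so $\EE W_2=s_2\sum_b\eps_2^b=0$. The fractional welfare is $6+12+0+12=30$.
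\end{proof}

The remaining obstructions come from one configuration in $P(G)$, a square with two apexes. Call two bundles \emph{adjacent} if the types on which they differ induce a nonempty connected subgraph. Such pairs span edges of $P(G)$, as in the adjacency criterion for cut polytopes \cite{BaM}.

\begin{lemma}\label{lem:square}
Let $A$ and $B$ be disjoint nonempty sets of types with no edge between them. Let $q_0$ be a bundle, and put $q_1=q_0\oplus A$, $q_2=q_0\oplus B$ and $q_3=q_0\oplus(A\cup B)$. Let $z$ and $z'$ be bundles adjacent to all of $q_0,\dots,q_3$. Suppose that two graphical functions $g,g'$ vanish on $q_0,\dots,q_3$, and that $(g(z),g'(z))$ and $(g(z'),g'(z'))$ are linearly independent. Then the lift of $(z,z',q_0,q_3)$ is not universal for four agents.
\end{lemma}

\begin{proof}
Let $y,y'$ be adjacent bundles that differ on $D$, and put $\delta_i=|x_i-y_i|$. The graphical function
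\[
-\sum_{i\notin D}\delta_i-\sum_{ij\in E(G),\ i,j\in D}(\delta_i-\delta_j)^2
\]
vanishes on $y$ and $y'$ and is negative elsewhere. Give the four agents these valuations for the pairs $\{z,q_0\}$, $\{z,q_3\}$, $\{z',q_1\}$ and $\{z',q_2\}$.

No coordinate of $\chi$ involves both $A$ and $B$, so $\chi(q_0)+\chi(q_3)=\chi(q_1)+\chi(q_2)$. Hence, if each agent draws uniformly from her pair, we obtain a fractional allocation with the given lift and welfare $0$. By Lemma~\ref{lem:welfare}, a CE at this lift gives every agent a member of her pair.

The sums of $g$ and of $g'$ over four bundles depend only on their lift. So $z$ and $z'$ are each allocated exactly once. The other two bundles are one of $q_0,q_3$ and one of $q_1,q_2$, and thus agree on $A$ or on $B$. But their sum must be $q_0+q_3$, which equals $1$ throughout $A\cup B$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:forbidden}
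Let $m\ge8$. The claw, the bull, the diamond and every hole have a supply with no universal lift.
\end{proposition}

\begin{proof}
Put $h=\lfloor m/2\rfloor\ge4$. For each graph we name a supply and consider an arbitrary lift $a$ of it. By Lemma~\ref{lem:heredity}(a), it suffices to find an allocation with lift $a$ that contains four bundles whose lift is not universal. We use the following move. If a type has supply one and a single neighbor $j$, then its item can be passed to any agent with the same value of $x_j$, without changing the lift.

\smallskip
\emph{The claw.} Take the supply of Example~\ref{ex:claw}. In an allocation with lift $a$, select the two owners of $c$ and two other agents, and pass the items $1,2,3$ to selected agents. By the example, the lift of the selected bundles is not universal.

\smallskip
\emph{The bull.} With the labels of Proposition~\ref{prop:bull}, let the supply be $h$ at $c$ and $c'$, two at type $3$, and one at types $1$ and $2$. Fix an allocation with lift $a$, and put $t=a_{cc'}$. The states $(x_c,x_{c'})=11,10,01,00$ occur $t$, $h-t$, $h-t$ and $m-2h+t$ times.

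Suppose that $t\in\{0,h\}$. Then two opposite states occur at least $h$ times each, and together they cover all agents but at most one. Select two agents in each of these states so that exactly one of the four owns an item of type $3$. This is possible because one of the two owners is in these states, and each state contains at least $h-2\ge2$ non-owners. Pass the items $1$ and $2$ to selected agents. The selected bundles allocate the supply of Proposition~\ref{prop:bull}, so their lift is not universal.

Suppose that $0<t<h$. Select one agent in each of the four states. Pass item $1$ to a selected agent and item $2$ to an unselected one; the latter is possible because each value of $x_{c'}$ occurs at least four times. Let $q_0$ be the bundle containing item $1$, let $q_3$ be the other selected bundle with the same value $\gamma$ of $x_c$, and let $z,z'$ be the remaining two. Then $q_0$ and $q_3$ differ on $A\cup B$, where $A=\{1\}$ and $c'\in B\subseteq\{c',3\}$. Both $z$ and $z'$ differ from each of $q_0,\dots,q_3$ at $c$, and otherwise only at neighbors of $c$. So Lemma~\ref{lem:square} applies with $g=x_c-\gamma$ and $g'=(x_c-\gamma)x_{c'}$.

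\smallskip
\emph{The diamond.} Let $1,2$ be the nonadjacent types and $u,u'$ the other two. Let the supply be one at $u$, two at $u'$, and four at $1$ and $2$. In an allocation with lift $a$, at most three agents own $u$ or $u'$. At least five agents remain, and each of the types $1$ and $2$ is owned by between one and four of them. Thus neither $x_1$ nor $x_2$ is constant on the remaining agents. Their pairs $(x_1,x_2)$ do not lie on one side of the unit square, so two of their bundles, $q_0$ and $q_3$, differ in both coordinates. Let $z$ be the bundle containing $u$, and let $z'$ be an allocated bundle containing $u'$ but not $u$. Since $u$ and $u'$ are adjacent to all other types, Lemma~\ref{lem:square} applies with $A=\{1\}$, $B=\{2\}$, $g=x_u$ and $g'=x_{u'}$.

\smallskip
\emph{Holes.} Label the cycle $0,u,1,\dots,r,u'$ in order, where $r\ge1$, and put $A=\{1,\dots,r\}$ and $B=\{0\}$. Let the supply be one at $u$ and $u'$, and $h$ elsewhere. The lift $a$ is given by the integers $t_i=a_{i,i+1}\in[0,h]$ for $1\le i<r$ and by the four bits $a_{u0},a_{u1},a_{u'0},a_{u'r}$. We build an allocation with this lift, starting on $A$.

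Choose $h$ strings in $\{0,1\}^A$ such that, for each $i<r$, exactly $t_i$ of them have equal entries in positions $i$ and $i+1$. The set of strings with equal entries can be chosen independently for each $i$, and the first entries are free. List these strings together with their complements, and add the zero string if $m$ is odd. The resulting $m$ strings have the totals prescribed by $a$ on the vertices and edges of the path $A$.

We claim that the list can be made to contain four members $y,\bar y,e,e'$, where $\bar y$ is the complement of $y$ and
\[
e,e'\in\{y,\bar y\},\qquad e_1=a_{u1},\qquad e'_r=a_{u'r}.
\]
If $\max(t_i,h-t_i)\ge3$ for all $i<r$, let three of the $h$ strings be the same string $y$, following the majority at each $i$. The list contains three copies each of $y$ and $\bar y$, which is enough. Otherwise $h=4$ and $t_k=2$ for some $k$. Since $\max(t_i,h-t_i)\ge2$ for all $i$, two of the strings can be the same string $y$. At $k$ we are free to make the entries of $y$ equal or unequal, so we can prescribe both $y_1=a_{u1}$ and $y_r=1-a_{u'r}$. Then $e=y$ and $e'=\bar y$ prove the claim.

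Extend these four members to bundles as follows.
\[
\begin{array}{c|cccc}
 & A & u & u' & 0\\ \hline
q_0 & y & 0&0&0\\
q_3 & \bar y &0&0&1\\
z & e &1&0&a_{u0}\\
z' & e' &0&1&a_{u'0}
\end{array}
\]
They use between one and three items of type $0$. At most $h-1\le m-4$ such items are left, and we give them to distinct other agents. The resulting allocation has lift $a$. The bundle $z$ differs from each of $q_0,\dots,q_3$ on the union of $\{u\}$ with one of $\emptyset$, $A$, $B$, $A\cup B$. This set is connected. The same holds for $z'$ and $u'$. So Lemma~\ref{lem:square} applies with $g=x_u$ and $g'=x_{u'}$.
\end{proof}

The first half of the last lemma is a standard description of block graphs.

\begin{lemma}\label{lem:graphs}
A graph with no induced diamond or hole is a block graph. A connected block graph with no induced claw or bull is a dumbbell.
\end{lemma}

\begin{proof}
For the first claim it suffices to show that every cycle spans a clique. A shortest cycle that does not span a clique has length at least four, so it has a chord $ij$. The two shorter cycles formed by the chord span cliques. Two nonadjacent vertices of the cycle, together with $i$ and $j$, then induce a diamond.

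For the second claim, a vertex in three blocks would be the center of an induced claw. A block with at least three vertices, two of them cut vertices, would give an induced bull. So every vertex lies in at most two blocks, and every block with more than one cut vertex is a single edge. The blocks therefore form a chain whose inner members are edges.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:class}]
For every $m$, Proposition~\ref{prop:dumbbell} and Lemma~\ref{lem:operations}(b) give (v)$\Rightarrow$(iii), and Proposition~\ref{prop:menu} gives (iii)$\Rightarrow$(ii)$\Rightarrow$(i). For $m\ge8$, Proposition~\ref{prop:forbidden} and Lemma~\ref{lem:heredity}(b) give (i)$\Rightarrow$(iv). Lemma~\ref{lem:graphs} gives (iv)$\Rightarrow$(v).

It remains to find a menu for every supply on the diamond when $m\le7$. After complementing, all entries are at most $m/2$, and hence at most $3$. If an entry is zero or two adjacent entries are equal, Lemma~\ref{lem:operations} reduces the problem to a connected graph on three vertices, which is a dumbbell.

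Otherwise $m\ge6$, and each of the two triangles has types $i,j,k$ with supplies $1,2,3$. Let $X$ be the zero set of the sum of $(x_k-x_i-x_j)^2$ over both triangles. Each equation $x_k=x_i+x_j$ has three solutions, and any two of its variables determine the third. So $X=\{0,y,y'\}$, where $y$ consists of the types with supply $1$ or $3$, and $y'$ of those with supply $2$ or $3$. These points are affinely independent, which gives (M2). Since $a^*=y+2y'$, barycentric coordinates identify $T$ with the polytope of nonnegative $m\times3$ matrices with row sums $1$ and column sums $(m-3,1,2)$. This transportation polytope is nonempty and integral, which gives (M3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Place the auction of Example~\ref{ex:claw} or Proposition~\ref{prop:bull} on the induced subgraph, with zero supply elsewhere. It has no CE by Lemma~\ref{lem:heredity}(b). Adding the same large constant to all weights of all agents makes them positive and does not affect existence.
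\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Complement types until all entries lie in $\{0,r\}$. Delete the types with zero supply and contract all remaining edges. Every component of the resulting graph is a single vertex. Now apply Proposition~\ref{prop:dumbbell}, Lemma~\ref{lem:operations} and Proposition~\ref{prop:menu}. For the last sentence of the statement, take $r=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
If the components are dumbbells, then every supply has a universal lift for every $m$, by Theorem~\ref{thm:class}. Otherwise $G$ has an induced claw or bull by Lemma~\ref{lem:graphs}, and Theorem~\ref{thm:none} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:star}]
Suppose that three leaves of the star are pairwise nonadjacent in $H$. With the center they induce a claw in $H$. The valuations of Example~\ref{ex:claw} on this claw are graphical on $G$, and by Lemma~\ref{lem:heredity}(b) they have no CE with a price graphical on $H$. So for an admissible $H$, the complement of $H$ is triangle-free on the $n-1$ leaves. By Mantel's theorem it has at most $\lfloor (n-1)^2/4\rfloor$ edges, and hence
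\[
|E(H)|\ge\binom n2-\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor=\Big\lfloor\frac{n^2}{4}\Big\rfloor .
\]
For equality, split the leaves into two parts whose sizes differ by at most one, and let each part form a clique with the center. This graph is a dumbbell, so it is admissible by Theorem~\ref{thm:class}.
\end{proof}

\end{document}
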